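# A SHARP SOBOLEV THRESHOLD FOR NONTRIVIAL KERNELS IN VOLLE'S DECONVOLUTION FORMULA

Claude

*Autonomous unpublished manuscript*

Volle showed that the subdifferential of the deconvolution $h\boxminus k$ is the parallel star-difference of $\partial h$ and $\partial k$ when $k^*$ is finite and continuous and $h^*-k^*$ is convex. Translated and contracted copies of $h$ are trivial choices for $k$. Let $h$ be finite, convex and supercoercive on $\mathbb R^n$, $n\geqslant2$, and let $1<p<\infty$. We prove that nontrivial choices exist whenever $h\in W^{s,p}_{\rm loc}$ with $s>2+(n-1)/p$. This cannot be improved: we give an explicit strongly convex $h$, lying in $W^{2+(n-1)/p,\,p}_{\rm loc}$ for all such $p$, for which the formula holds only trivially, even locally. The method also yields an explicit $C^1$, strictly convex, indecomposable body in each dimension at least three.

## 1. Preliminaries

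We work in Euclidean space $\mathbb R^n$, $n\geqslant2$. We write $\Gamma_0$ for the proper lower semicontinuous convex functions and $f^*$ for the conjugate of $f$. Let $\mathcal S$ be the class of $h\in\Gamma_0$ such that $h$ and $h^*$ are both finite; equivalently, $h$ is finite and $h(x)/|x|\to\infty$ as $|x|\to\infty$.

The deconvolution of $h\in\Gamma_0$ by a *kernel* $k\in\Gamma_0$, due to Hiriart-Urruty and Mazure [6], is
$$(h\boxminus k)(x)=\sup\{h(x+u)-k(u):u\in\operatorname{dom}k\}.$$
Volle [12] introduced the parallel star-difference of subdifferentials, which is given by
$$y\in(\partial h\boxminus\partial k)(x)\iff x+\partial k^*(y)\subset\partial h^*(y).$$
He proved [12, Theorem 2] that
$$\partial(h\boxminus k)=\partial h\boxminus\partial k \tag{1}$$
if $k^*$ is finite (hence continuous, in our setting) and $h^*-k^*$ is convex. Without these assumptions he obtained one inclusion [12, Theorem 1]. It concerns subgradients in the set $C(h,k)$ where $k^*$ is finite and continuous and $h^*-k^*$ equals its biconjugate.

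For $h\in\mathcal S$, formula (1) always holds when
$$k^*=\lambda h^*+\ell,\qquad 0\leqslant\lambda\leqslant1,\quad \ell\ \text{affine}. \tag{2}$$
These kernels are the functions $\lambda h((\cdot-a)/\lambda)+c$ and, for $\lambda=0$, the functions finite at a single point. We call them *trivial*, and we call $h$ *rigid* if no other kernel satisfies (1).

How regular must $h$ be for Volle's formula to have a nontrivial instance? In the closing example of [12], $h^*$ is strongly convex, so $\nabla h$ is Lipschitz. A nontrivial $k^*$ is then obtained by adding a small smooth bump to $h^*/2$. This familiar device (compare the local deformations of convex bodies in [3]) needs only a locally Lipschitz gradient. By Sobolev's embedding it covers $h\in W^{s,p}_{\rm loc}$ for $s>2+n/p$. We shall see that, for $1<p<\infty$, the exact threshold is
$$s_p=2+\frac{n-1}{p},$$
and that rigid functions exist at the threshold itself.

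By Lemma 1 below, $h$ is rigid exactly when $h^*$ spans an extreme ray of the cone of finite convex functions modulo affine ones. Johansen [7] and Bronshtein [2] used polyhedral examples to show that extremal convex functions of two or more variables are dense. The corresponding convex bodies are the indecomposable ones, studied for polytopes by Shephard [10]. In dimension at least three, a category argument shows that most bodies are $C^1$, strictly convex and indecomposable; Schneider [9, Section 3.2] remarks that no concrete example seems to be known. We know of no earlier determination of the Sobolev regularity compatible with indecomposability.

The threshold is best located in the Besov spaces $B^s_{p,q}$, where $s>0$ and $1\leqslant p,q\leqslant\infty$. We use three standard facts [11, 5].

- **(B1)** Each $F\in B^s_{p,1}(\mathbb R^n)$ is a sum $\sum_{i\geqslant0}F_i$, with $\widehat{F_i}$ supported in $\{|\xi|\leqslant2^{i+1}\}$ and $\sum2^{is}\|F_i\|_p<\infty$. The convergence is uniform if $s>n/p$.
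- **(B2)** Let $m>s$ be an integer and $\Delta^m_v$ the $m$-th difference with step $v$. A continuous $F$ is locally in $B^s_{p,q}$ if, for every ball $U$, the sequence $2^{ls}\sup_{|v|\leqslant2^{-l}}\|\Delta_v^mF\|_{L^p(U)}$, $l\geqslant1$, belongs to $\ell^q$.
- **(B3)** For $1<p<\infty$ and $s'<s$, one has $B^s_{p,\min(p,2)}\subset W^{s,p}\subset B^{s'}_{p,1}$. For fractional $s$, one may take either the Bessel potential or the Slobodeckij space as $W^{s,p}$.

Let $\mathcal H^1_\infty(E)$ be the infimum of the sums of diameters of countable families of open balls covering $E$. By Frostman's lemma [8, Theorem 8.8], for each Borel set $E$ there is a Borel measure $\mu$ with
$$\mu(E)\geqslant c_n\mathcal H^1_\infty(E),\qquad \mu(U)\leqslant r\ \text{ for every ball }U\text{ of radius }r, \tag{3}$$
where $c_n>0$ depends only on $n$. The letter $C$ denotes constants that may change from line to line.

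Finally, we say that (1) *holds over* a set $\Omega$ if, for every $x$, its two sides have the same intersection with $\Omega$.

**Lemma 1.** *Let $h\in\mathcal S$ and $k\in\Gamma_0$. If (1) holds over a nonempty open convex set $\Omega$, then $k^*$ is finite on $\Omega$ and $h^*-k^*$ is convex on $\Omega$.*

PROOF: The function $f=h\boxminus k$ majorises a translate of $h$ plus a constant. So either $f\equiv+\infty$, or $f\in\Gamma_0$ and $f^*$ is finite. In both cases $(\partial f)^{-1}(y)$ is bounded. By assumption,
$$(\partial f)^{-1}(y)=\{x:x+\partial k^*(y)\subset\partial h^*(y)\}\qquad\text{for }y\in\Omega .$$
Hence $\partial k^*(y)\neq\emptyset$, and $k^*$ is finite on $\Omega$. The right side is nonempty wherever $k^*$ is differentiable, so $f$ is proper. Thus $\nabla f^*=\nabla h^*-\nabla k^*$ almost everywhere in $\Omega$. The three functions being locally Lipschitz, $h^*-k^*-f^*$ is constant on $\Omega$. ∎

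## 2. On the convexity of the difference of two convex functions

Given a convex function $\varphi$, we look for convex functions $\psi$ such that $\varphi-\psi$ is convex. The first lemma of this section restricts $\psi$ when $\varphi$ is flat across a curve. The last one constructs $\psi$ when the points at which $\varphi$ is nearly flat form a set of small length.

For $\varphi$ differentiable at $y$, put
$$D_\varphi(u,y)=\varphi(u)-\varphi(y)-\langle\nabla\varphi(y),u-y\rangle .$$

**Lemma 2.** *Let $\psi$ and $\varphi-\psi$ be finite and convex on an open convex set $\Omega$. Let $\varphi$ be differentiable at each point of a compact set $\Gamma\subset\Omega$, let $y',y''\in\Gamma$, and let $w\in\mathbb R^n$. Assume that*

(i) *$D_\varphi(y+tw,y)=o(t^2)$ as $t\to0$, uniformly for $y\in\Gamma$;*

(ii) *there is $C$ such that, for every $N$, one can find $y_0=y',y_1,\dots,y_N=y''$ in $\Gamma$ with $\sum_{i<N}D_\varphi(y_i,y_{i+1})\leqslant C/N$.*

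*Then $\psi$ is differentiable at each point of $\Gamma$, and $\langle\nabla\psi(y'')-\nabla\psi(y'),w\rangle=0$.*

PROOF: For $y\in\Gamma$, the sum $\partial\psi(y)+\partial(\varphi-\psi)(y)$ is a singleton. So both functions are differentiable at $y$, and $0\leqslant D_\psi(\cdot,y)\leqslant D_\varphi(\cdot,y)$. For small $t$, the three-point identity [4] gives
$$\begin{aligned}
t\langle\nabla\psi(y_{i+1})-\nabla\psi(y_i),w\rangle
&=D_\psi(y_i+tw,y_i)+D_\psi(y_i,y_{i+1})-D_\psi(y_i+tw,y_{i+1})\\
&\leqslant D_\varphi(y_i+tw,y_i)+D_\varphi(y_i,y_{i+1}).
\end{aligned}$$
Fix $R\in\mathbb R$ and take $t=R/N$. Sum over $i$, multiply by $N$, and let $N\to\infty$. We obtain $R\langle\nabla\psi(y'')-\nabla\psi(y'),w\rangle\leqslant C$. Since $R$ is arbitrary, the scalar product vanishes. ∎

Lemma 2 replaces the fact that edges of a summand of a polytope are parallel to the corresponding edges of the polytope. As in [10], it will be combined with the rigidity of triangles.

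**Lemma 3.** *Let $S\subset\mathbb R^n$ not be contained in a line, and let $T:S\to\mathbb R^n$ satisfy $T(b)-T(a)\in\mathbb R(b-a)$ for all $a,b\in S$. Then $T(x)=\lambda x+x_0$ for some $\lambda\in\mathbb R$ and $x_0\in\mathbb R^n$.*

PROOF: Fix $a\in S$ and write $T(b)-T(a)=\lambda_b(b-a)$ for $b\neq a$. If $b-a$ and $c-a$ are independent, the assumption on $T(c)-T(b)$ gives $\lambda_b=\lambda_c$. Otherwise compare both $b$ and $c$ with a point of $S$ off the line through $a,b,c$. ∎

**Lemma 4.** *For every closed ball $U$ there is $\varepsilon_0>0$ with the following property. Let $Z$ be a countable union of open balls whose diameters sum to less than $\varepsilon_0$. Let $\varphi$ be finite and convex on $\mathbb R^n$. Suppose there are $c,r>0$ such that each $y\in U\setminus Z$ admits an $x$ with*
$$\varphi(y+v)\geqslant\varphi(y)+\langle x,v\rangle+c|v|^2\qquad\text{for }|v|\leqslant r. \tag{4}$$
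*Then there is a nonzero $\chi\in C^{1,1}(\mathbb R^n)$, supported in $U$, such that $\varphi+\chi$ and $\varphi-\chi$ are convex.*

PROOF: The set $Z$ may be dense in $U$, so a smooth bump need not work. We average instead over pyramids whose creases avoid $Z$.

Let $U$ have centre $y_0$ and radius $\rho$, and put $P(y)=\max\{0,\rho/2-\|y\|_1\}$. There are $J=2^n+n$ hyperplanes $\Pi_1,\dots,\Pi_J$ such that $P$ is affine on every convex set missing all of them. Consider the compact set
$$A=\{a:|a-y_0|\leqslant\rho/2,\ (a+\Pi_l)\cap Z=\emptyset\text{ for all }l\}.$$
The second condition removes slabs of total width less than $J\varepsilon_0$. So $A$ has positive measure if $\varepsilon_0$ is small in terms of $n$ and $\rho$. Define
$$\chi(y)=\delta\int_AP(y-a)\,da,\qquad\delta>0 .$$
This function is nonzero, supported in $U$, and affine on each of the balls forming $Z$.

We have $\nabla\chi(y)=\delta\int_A\nabla P(y-a)\,da$. The vectors $\nabla P(y-a)$ and $\nabla P(y+v-a)$ are bounded, and they agree unless $y-a$ lies within $|v|$ of some $\Pi_l$. The corresponding $a\in A$ have measure at most $C|v|$. Hence $\nabla\chi$ is $C\delta$-Lipschitz, and we choose $\delta$ so that
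$$|\chi(y+v)-\chi(y)-\langle\nabla\chi(y),v\rangle|\leqslant c|v|^2\qquad\text{for all }y,v .$$

Let $g=\varphi\pm\chi$. Near every point $y$, the function $g$ has an affine minorant which is exact at $y$. For $y\in U\setminus Z$ this follows from (4). For other $y$ it holds because $\chi$ is affine near $y$.

It follows that $g$ is convex. Otherwise, on some segment, $g$ minus its affine interpolant at the endpoints would have a positive maximum. At the last point where this maximum is attained, the local minorant must be constant. The difference is then constant near that point, a contradiction. ∎

## 3. On the existence of nontrivial kernels

We begin with a criterion which involves only second differences of $h$.

**Proposition.** *Let $h\in\mathcal S$, $y_0\in\mathbb R^n$ and $r>0$, and let $Q$ be a compact neighbourhood of $\partial h^*(y_0)$. Put*
$$E_M=\{x\in Q:\ h(x+z)+h(x-z)-2h(x)>M|z|^2\text{ for some }|z|\leqslant r\}.$$
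*Assume that*
$$\liminf_{M\to\infty}M\,\mathcal H^1_\infty(E_M)=0. \tag{5}$$
*Then every neighbourhood of $y_0$ contains the compact support of a nonzero $\chi\in C^{1,1}$ such that $h^*\pm\chi$ are convex. The kernel $k$ defined by $k^*=(h^*+\chi)/2$ is nontrivial and satisfies (1).*

PROOF: If $x\in Q\setminus E_M$ and $y\in\partial h(x)$, the subgradient inequality at $x+z$ and at $x-z$ gives
$$0\leqslant h(x+z)-h(x)-\langle y,z\rangle\leqslant M|z|^2\qquad\text{for }|z|\leqslant r. \tag{6}$$

By upper semicontinuity of $\partial h^*$, we can choose $\delta>0$ and a closed ball $U$ centred at $y_0$, inside the given neighbourhood, such that all points within $\delta$ of $S=\partial h^*(U)$ lie in $Q$. Let $\varepsilon_0$ be given by Lemma 4, and put $\varepsilon=\min\{\delta,r/2,\varepsilon_0/10\}$. By (5) there are $M\geqslant1$ and a cover of $E_M$ by open balls whose diameters sum to less than $\varepsilon/M$. Let $O$ be their union.

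Let $V$ range over the components of $O$ which meet $S$, and put $d_V=\operatorname{diam}V$. Any two points of $V$ are joined by a finite chain of distinct overlapping balls of the cover. Therefore $\sum_Vd_V<\varepsilon/M$.

Choose a boundary point $x_V$ of $V$ and $y_V\in\partial h(x_V)$. Then $x_V\in Q\setminus O$, so (6) holds at $x_V$. Write $g=h-h(x_V)-\langle y_V,\cdot-x_V\rangle\geqslant0$. For $x\in V$, $y\in\partial h(x)$ and any unit vector $e$,
$$d_V\langle y-y_V,e\rangle\leqslant g(x+d_Ve)-g(x)\leqslant4Md_V^2 .$$
Thus $\partial h(V)$ lies in the open ball of centre $y_V$ and radius $5Md_V$. Let $Z$ be the union of these balls. Their diameters sum to less than $10\varepsilon\leqslant\varepsilon_0$.

Now let $y\in U\setminus Z$ and $x\in\partial h^*(y)$. Then $x\in S$ and $x$ belongs to no $V$, so $x\notin O$ and (6) applies. For $|v|\leqslant2Mr$, taking $z=v/(2M)$ gives
$$h^*(y+v)\geqslant\langle y+v,x+z\rangle-h(x+z)\geqslant h^*(y)+\langle x,v\rangle+\frac{|v|^2}{4M}.$$
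Lemma 4 provides $\chi$.

The functions $k^*$ and $h^*-k^*=(h^*-\chi)/2$ are finite and convex, so (1) holds by Volle's theorem. If $k$ were trivial, we would have $\chi=(2\lambda-1)h^*+2\ell$. Since $h^*$ is supercoercive and $\chi$ has compact support, this would force $\lambda=1/2$ and then $\chi=0$. ∎

Sets of small one-dimensional content play a similar part in the Sobolev Morse–Sard theorem of [1]. We verify (5) with a variant of Peetre's maximal function (see [11]).

**Theorem 1.** *Let $n\geqslant2$, $1\leqslant p<\infty$, $h\in\mathcal S$ and $y_0\in\mathbb R^n$. Suppose that, on a neighbourhood of $\partial h^*(y_0)$, $h$ coincides with a function $F\in B^{s_p}_{p,1}(\mathbb R^n)$. Then the conclusions of the Proposition hold. In particular, $h$ is not rigid.*

PROOF: Choose $Q$ and $r$ so that $h=F$ at all points within $r$ of $Q$. Write $F=\sum F_i$ as in (B1). The series converges uniformly because $s_p>n/p$. Define the bounded functions
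$$G_i(x)=\Big(2^{in}\int|F_i(u)|^p\,(1+2^i|x-u|)^{-2p}\,du\Big)^{1/p}.$$
There is a Schwartz function $\kappa$ such that $F_i=2^{in}\kappa(2^i\cdot)*F_i$ for all $i$. Hölder's inequality and the triangle inequality give, respectively,
$$|F_i|+4^{-i}|\nabla^2F_i|\leqslant CG_i,\qquad G_i(x+z)\leqslant(1+2^i|z|)^2G_i(x).$$
Using the bound on $\nabla^2F_i$ when $|z|\leqslant2^{-i}$, and the bound on $F_i$ otherwise, we obtain
$$|F_i(x+z)+F_i(x-z)-2F_i(x)|\leqslant C_0\,4^iG_i(x)\,|z|^2\qquad\text{for all }x,z .$$
Consequently $C_0\sum_i4^iG_i>M$ on $E_M$.

The set $E_M$ is relatively open in $Q$. Let $\mu$ be a measure associated with it by (3). Summing over dyadic annuli about $u$, we find
$$\int(1+2^i|x-u|)^{-2p}\,d\mu(x)\leqslant C\sum_{l\geqslant0}4^{-l}\,2^{l-i}\leqslant C2^{-i}.$$
By Fubini's theorem, $\|4^iG_i\|_{L^p(\mu)}\leqslant C2^{is_p}\|F_i\|_p$, with $C$ independent of $\mu$.

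For an integer $I$, let $M_I=\sup C_0\sum_{i\leqslant I}4^iG_i$ and $\eta_I=\sum_{i>I}2^{is_p}\|F_i\|_p$. For $M>M_I$, Chebyshev's inequality gives
$$c_n\mathcal H^1_\infty(E_M)\leqslant\mu(E_M)\leqslant\Big(\frac{C\eta_I}{M-M_I}\Big)^p .$$
Let $M\to\infty$ and then $I\to\infty$. We conclude that $M^p\mathcal H^1_\infty(E_M)\to0$, which implies (5). ∎

We now show that the third index $1$ in Theorem 1 cannot be replaced by any $q>1$. Enumerate as $L_1,L_2,\dots$ the lines containing two points of $\mathbb Q^n$, and put $\varepsilon_j=2^{-j}/(1+\operatorname{dist}(0,L_j))$. Define
$$\phi(r)=\sum_{i\geqslant1}\frac{\sqrt{1+4^ir^2}-1}{i\,4^i},\qquad
h(x)=\frac{|x|^2}{2}+\sum_{j\geqslant1}\varepsilon_j\,\phi\big(\operatorname{dist}(x,L_j)\big). \tag{7}$$

**Theorem 2.** *Let $n\geqslant2$. The function $h$ in (7) belongs to $\mathcal S$, is strongly convex and of class $C^1$, and has the following properties.*

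(a) *It is locally in $B^{s_p}_{p,q}$ for all $1\leqslant p\leqslant\infty$ and all $q>1$.*

(b) *If $\psi$ and $h^*-\psi$ are finite and convex on a nonempty open convex set $\Omega$, then $\psi=\lambda h^*+\ell$ on $\Omega$, with $0\leqslant\lambda\leqslant1$ and $\ell$ affine.*

(c) *Let $k\in\Gamma_0$ and let $\Omega$ be as in (b). If (1) holds over $\Omega$, or if $\Omega\subset C(h,k)$, then (2) holds on $\Omega$. In particular, $h$ is rigid.*

PROOF: On $\mathbb R^{n-1}$ put $\Theta_i(z)=4^{-i}(\sqrt{1+4^i|z|^2}-1)$ and $\Phi(z)=\phi(|z|)=\sum\Theta_i(z)/i$. Each $\Theta_i$ is smooth, convex and $2^{-i}$-Lipschitz, and vanishes at $0$ together with its gradient. So the series over $j$ in (7) converges to a convex Lipschitz function of class $C^1$. Hence $h\in\mathcal S$, $h$ is strongly convex and $C^1$, and $\nabla h$ is a homeomorphism with inverse $\nabla h^*$. Moreover,
$$\frac{\phi(r)}{r^2}=\sum_{i\geqslant1}\frac1{i\,(1+\sqrt{1+4^ir^2})}\longrightarrow\infty\qquad\text{as }r\to0. \tag{8}$$

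(a) Write $s=s_p$ and $m=n+2$, so that $m\geqslant s+1$. By scaling,
$$|\nabla^m\Theta_i(z)|\leqslant C2^{-i}(2^{-i}+|z|)^{1-m}.$$
Let $|v|\leqslant t=2^{-l}$, $l\geqslant1$, and take norms in $L^p(\mathbb R^{n-1})$. For $i\leqslant l$,
$$\|\Delta^m_v\Theta_i\|_p\leqslant Ct^m\|\nabla^m\Theta_i\|_p\leqslant Ct^m2^{i(m-s)}\leqslant Ct^s2^{i-l}.$$
For $i>l$, the Lipschitz bound gives $|\Delta_v^m\Theta_i(z)|\leqslant C2^{-i}t$ when $|z|\leqslant2mt$. Elsewhere $|\Delta_v^m\Theta_i(z)|\leqslant C2^{-i}t^m|z|^{1-m}$. Hence
$$\|\Delta^m_v\Theta_i\|_p\leqslant C2^{-i}t^{1+(n-1)/p}=Ct^s2^{l-i}.$$
Summing over $i$, we get
$$\|\Delta_v^m\Phi\|_p\leqslant Ct^s\sum_{i\geqslant1}\frac{2^{-|i-l|}}{i}\leqslant\frac{Ct^s}{l}.$$

In orthonormal coordinates having $L_j$ as an axis, $\phi(\operatorname{dist}(\cdot,L_j))$ is the function $\Phi$ of the other $n-1$ variables. By Fubini's theorem it obeys the same estimate on any fixed ball $U\subset\mathbb R^n$, with a constant independent of $j$. Also, $\Delta^m_v$ annihilates $|x|^2/2$. Therefore $\|\Delta_v^mh\|_{L^p(U)}\leqslant C2^{-ls}/l$ for $|v|\leqslant2^{-l}$, and (B2) applies for every $q>1$.

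(b) Since $h^*$ is differentiable, so is $\psi$, as in Lemma 2. Thus $T=\nabla\psi\circ\nabla h$ is continuous on the connected open set $G=\nabla h^*(\Omega)$. Let $U\subset G$ be an open ball and let $a,b$ be distinct rational points of $U$. Let $L_j$ be the line through them and $w$ a unit vector orthogonal to $L_j$. We apply Lemma 2 with $\varphi=h^*$ and $\Gamma=\nabla h([a,b])$.

For $x\in L_j$, the $j$-th term of (7) vanishes at $x$ with its gradient, and the remaining terms are convex. Hence
$$D_h(x+z,x)\geqslant\varepsilon_j\phi(|\langle w,z\rangle|)\qquad\text{for all }z. \tag{9}$$
For $y=\nabla h(x)$ this gives
$$D_{h^*}(y+tw,y)=\sup_z\{t\langle w,z\rangle-D_h(x+z,x)\}\leqslant\beta(t),$$
where $\beta(t)=\sup_{r\geqslant0}\{|t|r-\varepsilon_j\phi(r)\}$.

Given $M>0$, (8) provides $r_0>0$ such that $\varepsilon_j\phi(r)\geqslant Mr^2$ for $r\leqslant r_0$. By convexity, $\varepsilon_j\phi(r)\geqslant Mr_0r$ for $r\geqslant r_0$. So $\beta(t)\leqslant t^2/(4M)$ when $|t|\leqslant Mr_0$. Thus $\beta(t)=o(t^2)$, which proves (i).

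For (ii), take $x_i=a+i(b-a)/N$ and $y_i=\nabla h(x_i)$. Then
$$\sum_{i<N}D_{h^*}(y_i,y_{i+1})\leqslant\sum_{i<N}\langle y_{i+1}-y_i,x_{i+1}-x_i\rangle=\frac{\langle\nabla h(b)-\nabla h(a),b-a\rangle}{N}.$$

Lemma 2 now shows that $T(b)-T(a)$ is orthogonal to every such $w$, and so is parallel to $b-a$. By continuity this holds for all $a,b\in U$. By Lemma 3, $T(x)=\lambda x+x_0$ on $U$. As $G$ is connected, $\lambda$ and $x_0$ do not depend on $U$. Therefore $\nabla\psi=\lambda\nabla h^*+x_0$ on $\Omega$. Since $h^*$ is strictly convex, the convexity of $\psi$ and of $h^*-\psi$ forces $0\leqslant\lambda\leqslant1$.

(c) In either case $k^*$ and $h^*-k^*$ are finite and convex on $\Omega$, by Lemma 1 or by the definition of $C(h,k)$. Apply (b). ∎

For this $h$, then, no weakening of the assumptions of [12, Theorem 2] can produce a nontrivial instance of (1). Moreover, the set $C(h,k)$ of [12, Theorem 1] has interior points only where $k^*$ has the trivial form (2).

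**Corollary.** *Let $n\geqslant2$, $1<p<\infty$ and $s>0$. The class $\mathcal S\cap W^{s,p}_{\rm loc}(\mathbb R^n)$ contains a rigid function if and only if*
$$s\leqslant2+\frac{n-1}{p}.$$

PROOF: If $s>s_p$, apply (B3) and Theorem 1. Otherwise take the function (7). By Theorem 2(a) with $q=\min(p,2)$, and by (B3), it belongs to $W^{s_p,p}_{\rm loc}\subset W^{s,p}_{\rm loc}$. ∎

For instance, a rigid function can have $(n+3)/2$ derivatives in $L^2_{\rm loc}$, and no more. For $n\geqslant3$, its third derivatives can be locally integrable to the power $n-1$, and to no higher power.

EXAMPLE: For the indicators of compact convex sets $K$ and $A$, the assumption of [12, Theorem 2] says that $A$ is a Minkowski summand of $K$. Our construction adapts to this case.

Let $n\geqslant3$. Define $H$ as in (7), with the lines $L_j$ replaced, also in $\varepsilon_j$, by the two-dimensional planes $\Pi_j$ through three noncollinear rational points. For $c>\min H$, the body
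$$K=\{x:H(x)\leqslant c\}$$
is strictly convex and has a $C^1$ boundary $\Sigma$. We claim that it is indecomposable: every summand $A$ of $K$ has the form $\lambda K+x_0$ with $\lambda\geqslant0$.

Let $\varphi$ and $\psi$ be the support functions of $K$ and $A$. Both are differentiable off the origin, so $T=\nabla\psi\circ\nabla H$ is continuous on $\Sigma$. Suppose that $\Pi_j$ meets the interior of $K$, and let $w$ be a unit vector orthogonal to $\Pi_j$. We apply Lemma 2 to $\Gamma=\nabla H(\Sigma\cap\Pi_j)$.

Let $x\in\Sigma\cap\Pi_j$ and $y=\nabla H(x)$. For $x+z\in K$ we have $\langle y,z\rangle\leqslant-D_H(x+z,x)$. Since (9) holds for $H$,
$$D_\varphi(y+tw,y)=\max_{x+z\in K}\langle y+tw,z\rangle\leqslant\beta(t)=o(t^2).$$
This is (i).

For (ii), let $a,b\in\Sigma\cap\Pi_j$. Divide an arc of this convex curve from $a$ to $b$ into $N$ equal parts, with endpoints $x_i$, and put $y_i=\nabla H(x_i)$. Let $\theta_i$ be the angle through which the tangent turns between $x_i$ and $x_{i+1}$. The point $x_{i+1}$ is within $C\theta_i/N$ of the tangent line at $x_i$, and $y_i$ is orthogonal to that line. So
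$$D_\varphi(y_i,y_{i+1})=\langle y_i,x_i-x_{i+1}\rangle\leqslant C\theta_i/N .$$
As $\sum\theta_i\leqslant2\pi$, condition (ii) holds. Hence $T(b)-T(a)$ is parallel to $\Pi_j$.

Now let $a,b$ be distinct points of $\Sigma$ whose line contains two rational points. This line meets the interior of $K$ and lies in two distinct planes $\Pi_j$. So $T(b)-T(a)$ is parallel to $b-a$. Such pairs are dense among pairs of distinct points of $\Sigma$, so the conclusion extends to all pairs by continuity.

By Lemma 3, $\nabla\psi=\lambda\nabla\varphi+x_0$ off the origin, and homogeneity gives $\psi=\lambda\varphi+\langle x_0,\cdot\rangle$. Here $\lambda\geqslant0$ because $\psi$ is convex. Thus $A=\lambda K+x_0$.

## References

[1] J. Bourgain, M.V. Korobkov and J. Kristensen, 'On the Morse–Sard property and level sets of $W^{n,1}$ Sobolev functions on $\mathbb R^n$', *J. Reine Angew. Math.* **700** (2015), 93–112.

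[2] E.M. Bronshtein, 'Extremal convex functions', *Siberian Math. J.* **19** (1978), 6–12.

[3] D. Bucur, I. Fragalà and J. Lamboley, 'Optimal convex shapes for concave functionals', *ESAIM Control Optim. Calc. Var.* **18** (2012), 693–711.

[4] G. Chen and M. Teboulle, 'Convergence analysis of a proximal-like minimization algorithm using Bregman functions', *SIAM J. Optim.* **3** (1993), 538–543.

[5] R.A. DeVore and R.C. Sharpley, 'Besov spaces on domains in $\mathbb R^d$', *Trans. Amer. Math. Soc.* **335** (1993), 843–864.

[6] J.-B. Hiriart-Urruty and M.-L. Mazure, 'Formulations variationnelles de l'addition parallèle et de la soustraction parallèle d'opérateurs semi-définis positifs', *C.R. Acad. Sci. Paris Série I* **302** (1986), 527–530.

[7] S. Johansen, 'The extremal convex functions', *Math. Scand.* **34** (1974), 61–68.

[8] P. Mattila, *Geometry of sets and measures in Euclidean spaces* (Cambridge University Press, Cambridge, 1995).

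[9] R. Schneider, *Convex bodies: the Brunn–Minkowski theory*, second edition (Cambridge University Press, Cambridge, 2014).

[10] G.C. Shephard, 'Decomposable convex polyhedra', *Mathematika* **10** (1963), 89–95.

[11] H. Triebel, *Theory of function spaces* (Birkhäuser, Basel, 1983).

[12] M. Volle, 'A formula on the subdifferential of the deconvolution of convex functions', *Bull. Austral. Math. Soc.* **47** (1993), 333–340.
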